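# The Threshold $e$ for Dimension-Free Simulation of Nonlinear Schrödinger Bridges with Repulsive Pair Interactions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Grau and Henry-Labordère recover a nonlinear Schrödinger bridge from its terminal potentials with a time-reflected branching diffusion. For the Gross–Pitaevskii coupling their guarantee needs $\Lambda\le 1/e$, where $\Lambda$ is the product of the interaction strength, the horizon and the bounds on the two potentials. We show that dimension-free guarantees covering all repulsive pair interactions extend to every $\Lambda<e$ and to no $\Lambda>e$. Below $e$, a game on a branching tree gives a $\{0,1\}$-valued unbiased estimator and, for potentials bounded below, exact samples of the bridge. Both use a dimension-free expected number of evaluations of the potentials. Above $e$, for any fixed and sufficiently wide Gaussian kernel, the problem is convex and uniquely solvable. Yet every randomized algorithm needs $e^{\Omega(d)}$ evaluations to find one value of the solution to a fixed accuracy. The transition also occurs on average. For Borel potentials on large high-dimensional tori, estimation at a typical point to accuracy $\varepsilon$ needs $\varepsilon^{-2-\theta}$ evaluations, and sampling the transport plan needs $\varepsilon^{-\theta}$. The exponent $\theta>0$ is explicit and unbounded in $\Lambda$.

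## 1. Introduction

A Schrödinger bridge with a law-dependent running cost is described by two potentials $(\varphi,\bar\varphi)$. They solve semilinear heat equations that couple time $t$ to time $T-t$. Grau and Henry-Labordère [1] base a generative model on this system. Its training and its sampling use the same operation: given the terminal potentials, evaluate the solution at a point.

Proposition 3.1 of [1] does this without bias, for local polynomial couplings, under a smallness condition that does not involve the dimension. The variational theory of [1] is wider. It includes pair interaction kernels, and it assumes Lasry–Lions monotonicity instead of smallness. One may therefore hope that a better estimator would treat all monotone pair interactions at a dimension-free cost. We show that none does, and we locate the barrier in terms of the parameter $\Lambda$ of Section 2.1.

We obtain three results.

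1. For $\Lambda<e$ and any repulsive kernel that can be sampled, we construct an unbiased $\{0,1\}$-valued estimator and an exact sampler (Theorem 2.1).
2. For each $\Lambda>e$ and each sufficiently wide Gaussian kernel, computing $\varphi(0,0)$ takes exponentially many evaluations in $d$, even for potentials exponentially close to constants (Theorem 2.2). The same holds for a Gaussian kernel of any positive width once $\Lambda$ is large.
3. For the same parameters and Borel potentials on a torus, the Monte Carlo rate fails even on average over the initial law, and the cost of sampling is at least a power of the inverse accuracy (Theorem 2.3).

### 1.1. Related work

**Solvers for semilinear and mean-field equations.** Branching representations [2] come with integrability conditions on the data. Multilevel Picard methods [3] avoid the curse of dimensionality on any horizon for Lipschitz semilinear heat equations, which evolve in one direction of time. For forward-backward systems there are monotone schemes [4], continuation methods [5] and recent learning methods for nonlocal interactions [6, 7]. We know of no earlier query lower bound for the system of [1].

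**The constant $e$.** The normal-play game on a Poisson Galton–Watson tree has draws exactly when the mean offspring exceeds $e$ [8, 9]. Our estimator is an inhomogeneous version of this game, and our count of explored vertices is close to the analysis of forcing paths by Holroyd and Martin [9]. The contraction argument is adapted from the work of Michelen and Perkins [10] on repulsive gases. The final thinning step is that of [11].

For the hard-core model, the tree threshold is a computational threshold over worst-case graphs [12, 13]. In Euclidean space it can be passed: Göbel et al. [14] prove that a repulsive gas with Gaussian Mayer function has no phase transition at any activity. Our Gaussian bridge is likewise unique for every $\Lambda$. The threshold returns when the cost must be uniform in $d$.

**Lower-bound techniques.** Computing one coordinate of a positive definite linear system can be hard [15]. In our problem the kernel is fixed and only the potentials may be chosen. Theorem 2.2 combines a pseudomode [16], a passage from linear to nonlinear instability in the spirit of [17], and Bakhvalov's disjoint bumps [18]. Theorem 2.3 uses duality and the three-lines theorem, as Polyanskiy, Suresh and Wu [19] do for population recovery.

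## 2. Schrödinger bridges with pair interactions

### 2.1. Formulation

Let $K$ be a symmetric probability measure on $\mathbb R^d$. In the system of [1, Theorem 2.1], with control cost $|\cdot|^2/2c$, take the coupling $F=\kappa\,K*m$ with $\kappa>0$. The Gross–Pitaevskii case is $K=\delta_0$. Suppose that the terminal potentials take values in $[0,A]$ and $[0,B]$, and put
$$\Lambda:=c\kappa TAB .$$
Rescaling time by $T$, space by $\sqrt T$ and the potentials by $A,B$ gives
$$\partial_t\varphi+\tfrac12\Delta\varphi=V_t\varphi,\qquad \partial_t\bar\varphi+\tfrac12\Delta\bar\varphi=V_{1-t}\bar\varphi,\qquad V_t=\Lambda\,K*(\varphi_t\bar\varphi_{1-t}).\tag{1}$$
The terminal data $\varphi_1=a$ and $\bar\varphi_1=b$ are Borel functions with values in $[0,1]$. By a solution we mean a bounded nonnegative mild solution.

Under $\mathbb P_{t,x}$, the path $(X_s)_{0\le s\le1}$ consists of independent Brownian motions run forward and backward from $X_t=x$. Set $\mathbb P^K_{t,x}=\int\mathbb P_{t,x+y}K(dy)$ and $U_V=\int_0^1V(s,X_s)\,ds$. Inside expectations, $ab$ stands for $a(X_1)b(X_0)$. The Feynman–Kac formula gives
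$$\varphi(t,x)=\mathbb E_{t,x}\big[a(X_1)e^{-\int_t^1V(s,X_s)ds}\big],\tag{2}$$
and the analogous formula on $[0,t]$ for $\bar\varphi(1-t,x)$. Hence (1) is equivalent to
$$V=\mathcal TV,\qquad \mathcal TV(t,x):=\Lambda\,\mathbb E^K_{t,x}\big[ab\,e^{-U_V}\big],\qquad 0\le V\le\Lambda.\tag{3}$$
The bridge started at $x$, whose drift is $\nabla\log\varphi$, has law $\mathbb Q_x=a(X_1)e^{-U_V}\mathbb P_{0,x}/\varphi(0,x)$.

An *algorithm* knows $d,\Lambda,K$ and may evaluate $a$ and $b$ at random, adaptively chosen points. Each evaluation is a *query*. Our lower bounds charge nothing for other computation.

### 2.2. Main results

**Theorem 2.1 (Exact simulation below $e$).** *Let $\Lambda<e$. For all $d,K,a,b$, system (1) has a unique solution. Given a sampler for $K$, one can simulate a $\{0,1\}$-valued variable with mean $\varphi(t,x)$ using at most $C_\Lambda$ queries in expectation, where $C_\Lambda$ depends only on $\Lambda$. If $\inf a>0$, one can sample $\mathbb Q_x$ exactly at any finite set of times using at most $C_\Lambda e^\Lambda/\inf a$ queries in expectation.*

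The lower bounds concern $K=\mathcal N(0,\tau I_d)$, with $\tau>0$ independent of $d$. This kernel is positive definite, so the coupling satisfies the monotonicity assumption (A2) of [1]. For $g>0$, define the entire function
$$\mathcal D(z)=e^{-z}\Big(\cosh\Omega+(z+\zeta)\frac{\sinh\Omega}{\Omega}\Big),\qquad \zeta=ge^{-\tau z},\quad \Omega^2=z^2+2z\zeta.\tag{4}$$
We use the following hypothesis, under which we write $a_0:=ge^g/\Lambda<1$.

> **(H)** $K=\mathcal N(0,\tau I_d)$, and for some $g>0$ with $ge^g<\Lambda$ the function $\mathcal D$ has a zero $z_0$ with positive real and imaginary parts.

**Lemma 2.1.** *(i) Let $\Lambda>e$, and fix $g>1$ with $ge^g<\Lambda$. Then (H) holds for all large $\tau$, with $\tau z_0\to\log g+i\pi$ as $\tau\to\infty$.*

*(ii) For each $\tau>0$, (H) holds for all large $\Lambda$.*

**Theorem 2.2 (Curse of dimensionality).** *Assume (H) and let $b\equiv1$. There are $\varepsilon_0,c_0>0$ such that the following holds for all large $d$. There is a finite family of smooth potentials $a:\mathbb R^d\to[a_0/2,1]$, containing the constant $a_0$, such that:*

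*(i) $\|a-a_0\|_{C^\ell}\le C_\ell\,e^{-c_0d}$ for every $\ell$, with $C_\ell$ independent of $d$;*

*(ii) if an algorithm finds $\varphi(0,0)$ within $\varepsilon_0$ with probability at least $2/3$ on each member, then its expected number of queries on $a_0$ is at least $e^{c_0d}$.*

For periodic data, we regard (1) as a bridge on the torus $\mathbb T=\mathbb R^d/L\mathbb Z^d$. Its initial law $\mu_0$ is proportional to $\varphi(0,\cdot)\,b$.

**Theorem 2.3 (Typical starting points).** *Assume (H), and let*
$$0<\theta<\frac{\pi}{2\arg z_0}-1.$$
*For every small $\varepsilon>0$ and every $d\ge d_0(\varepsilon)$ there is a period $L$ with the following properties. The inputs are $b\equiv1$ and Borel $a:\mathbb T\to[a_0/2,1]$, and the algorithm receives $X_0\sim\mu_0$.*

*(i) If it estimates $\varphi(0,X_0)$ with mean absolute error at most $\varepsilon$ on every input, then on some input it makes at least $\varepsilon^{-2-\theta}$ queries in expectation.*

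*(ii) Suppose that on every input it returns $\hat X_1$ such that the law of $(X_0,\hat X_1)$ is within $\varepsilon$, in total variation, of the joint law of the endpoints of the bridge. Then on some input it makes at least $\varepsilon^{-\theta}$ queries in expectation.*

The proofs are in Appendices A–D.

*Remark 2.1 (The two sides of the threshold).* Let $\Lambda=g_\Lambda e^{g_\Lambda}>e$. By Lemma 2.1, Theorem 2.3 applies, for large $\tau$, to every positive
$$\theta<\frac{\pi}{2\arctan(\pi/\log g_\Lambda)}-1 .$$
The right side is positive and tends to infinity with $\Lambda$. For $\Lambda<e$ and $a$ bounded below, Theorem 2.1 performs the same two tasks with $O(\varepsilon^{-2})$ and $O(1)$ queries.

*Remark 2.2 (The range of [1]).* For $K=\delta_0$, let $p_0,p_1$ be the mark probabilities of [1] and put $y=cTp_1$. By Remark L.1(b) there, condition (ii) of Proposition 3.1 reads $e\Lambda^2e^{y/p_0}/y\le1$. Since $e^y/y\ge e$, it forces $\Lambda\le1/e$.

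*Remark 2.3 (Unbiased estimators and finite mass).* Suppose an unbiased estimator has variance at most $s^2$ and expected cost at most $N$ on the family of Theorem 2.2. Averaging and Chebyshev's inequality give $(1+s^2)N\ge e^{\Omega(d)}$. Part (ii) of that theorem also holds after multiplying $a$ and $b$ by a cutoff equal to $1$ on a large enough ball, by Lemma 4.1(iii) below. It therefore does not depend on the total mass being infinite.

## 3. A branching game

The estimator of [1] multiplies weights along a tree, and repulsion makes these weights signed. We evaluate a Boolean function of a tree instead.

A vertex at position $(t,x)$ carries a path $X\sim\mathbb P^K_{t,x}$. It is *open* with probability $a(X_1)b(X_0)$, and *closed* otherwise. Its children have positions $(s,X_s)$, where $s$ runs over a Poisson process of rate $\Lambda$ on $[0,1]$. Given their positions, the children generate independent subtrees. The two halves of $X$ play the roles of a white and a black particle of [1].

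*Expanding* a vertex means drawing its state and the positions of its children. This takes two queries, one draw from $K$, and $\Lambda+2$ Gaussian vectors on average.

> **Algorithm 1 (A coin with mean $V(t,x)/\Lambda$).**
>
> 1. Place an unexpanded root at $(t,x)$. Unexpanded vertices have the label "?".
> 2. Expand every currently unexpanded vertex whose ancestors all have the label "?".
> 3. Relabel the expanded vertices from the leaves up. A vertex gets $0$ if it is closed or has a child labelled $1$. It gets $1$ if it is open and all its children are labelled $0$. Otherwise it keeps "?".
> 4. If the root has the label $0$ or $1$, return it. Otherwise go to line 2.

For $\Lambda>1$ the full tree can be infinite. Appendix A shows that the explored part has bounded mean size for every $\Lambda<e$.

## 4. Resonances of the time-reflected system

Let $K=\mathcal N(0,\tau I_d)$ and $P_s=e^{s\Delta/2}$. We write $\|\cdot\|_2$ for the $L^2$ norm in space or in space-time. In each fixed dimension the problem is well posed.

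**Lemma 4.1.** *For every $\Lambda>0$:*

*(i) Equation (3) has a unique solution.*

*(ii) For data $(a,b)$ and $(a',b)$, we have $\|V-V'\|_2\le\Lambda\|a-a'\|_2$ and $\|V-V'\|_\infty\le C(d,\Lambda,\tau)\|a-a'\|_2$.*

*(iii) If $a_n\to a$ weak-$*$ and $b_n\to b$ pointwise, then $\mathbb E_{0,x}[Ya_n(X_1)e^{-U_{V_n}}]\to\mathbb E_{0,x}[Ya(X_1)e^{-U_V}]$ for every $x$ and every bounded path functional $Y$.*

Assume (H) and take $b\equiv1$. The constant potential $a_0$ gives $V\equiv g$. Write $a=a_0(1+\alpha)$ and $V=g+v$. Expanding the exponential in (3), and using $U_v^2\le U_{v^2}$, gives
$$v+g\mathcal Mv=gP_{\tau+1-t}\alpha+\mathcal E,\qquad |\mathcal E|\le C\big(P_{\tau+1-t}\alpha^2+\mathcal Mv^2\big),\tag{5}$$
where $(\mathcal Mv)_t=\int_0^1P_{\tau+|t-s|}v_s\,ds$.

The following picture motivates the proofs. On functions of $r=|x|^2/d$,
$$\tfrac12\Delta=\partial_r+\tfrac{2r}{d}\partial_r^2 .$$
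For $r\ll d$ the operator $P_s$ is thus nearly a shift, and (5) is nearly a delay equation in $r$. Its modes are $e^{-zr}$ with $\mathcal D(z)=0$. Convexity excludes zeros on $[0,\infty)$, which is the $L^2$ spectrum of $-\Delta/2$. It does not exclude zeros elsewhere in the right half-plane. Such a zero amplifies a signal exponentially as it travels inward.

To solve the linear part of (5), put $\eta_t=e^{-zt}\big(\cosh\Omega t+z\Omega^{-1}\sinh\Omega t\big)$. Then $\eta''+2z\eta'=2z\zeta\eta$, $\eta_0=1$ and $\eta'_0=0$, so
$$\eta_t=1+\zeta\int_0^t\big(1-e^{-2z(t-s)}\big)\eta_s\,ds,\qquad \mathcal D=1+\zeta\int_0^1\eta_t\,dt.\tag{6}$$
In particular $\mathcal D\ge1$ on $[0,\infty)$. With $\mathcal V_t:=\zeta e^{-z(1-t)}\eta_t$, these identities become
$$\mathcal V_t+\zeta\int_0^1e^{-z|t-s|}\mathcal V_s\,ds=\zeta e^{-z(1-t)}\mathcal D,\qquad e^{-z}\mathcal D-\int_0^1e^{-zt}\mathcal V_t\,dt=e^{-z}.\tag{7}$$

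We identify a measure $\nu$ on $[0,\infty)$ with its Laplace transform, and write $\nu(P)=\int P_s\,\nu(ds)$. The $n$th term of the Neumann series of (6) is a real measure on $[0,n\tau+2]$ of total variation at most $(2g)^n/n!$. Hence $\eta_t$, $\mathcal V_t$ and $\mathcal D$ are measures with all exponential moments, uniformly in $t$.

Since $\mathcal D\to1$ uniformly as $\operatorname{Re}z\to\infty$, the supremum $\beta_*$ of the real parts of its zeros is finite. It is positive by (H).

**Lemma 4.2 (Truncated resolvent).** *Let $\gamma>\beta_*$. There is $C$, independent of $d$, with the following property. If $u\in L^2\cap L^\infty$ and $u+g\mathcal Mu=f$, then for every $S>0$,*
$$|u(t,x)|\le C\sup_{t'\in[0,1],\ 0\le s\le S}e^{\gamma s}P_s|f_{t'}|(x)+Ce^{\gamma S}(4\pi S)^{-d/4}\|u\|_2 .$$

## 5. Discussion

Over the class of all repulsive kernels, dimension-free simulation from the terminal potentials is possible below $e$ and impossible above it. Restricting to convex interactions does not move this threshold.

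We do not settle the endpoint $\Lambda=e$, the exact threshold for one given width $\tau$, or the optimal exponent in Theorem 2.3. The lower bounds need $\tau>0$, so they say nothing about the local coupling. They also concern the setting of [1, Proposition 3.1], where the potentials are given, and not the setting where the marginal densities are given.

## References

1. M. Grau, P. Henry-Labordère. Generative modeling via nonlinear Schrödinger bridges and branching diffusions. arXiv:2610.29476.
2. P. Henry-Labordère, N. Oudjane, X. Tan, N. Touzi, X. Warin. Branching diffusion representation of semilinear PDEs and Monte Carlo approximation. *Ann. Inst. H. Poincaré Probab. Statist.* 55, 2019.
3. M. Hutzenthaler, A. Jentzen, T. Kruse, T. A. Nguyen, P. von Wurstemberger. Overcoming the curse of dimensionality in the numerical approximation of semilinear parabolic partial differential equations. *Proc. R. Soc. A* 476, 2020.
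4. O. Guéant. Mean field games equations with quadratic Hamiltonian: a specific approach. arXiv:1106.3269.
5. J.-F. Chassagneux, D. Crisan, F. Delarue. Numerical method for FBSDEs of McKean–Vlasov type. arXiv:1703.02007.
6. D. Inoue, D. Kalise, M. Laurière. Nonlocal mean field Schrödinger bridge with learned interactions. arXiv:2606.04265.
7. Y. Nakano. Kernel-based potential mean-field games with unbiased random Fourier $U$-statistics. arXiv:2605.29371.
8. R. Karp, M. Sipser. Maximum matchings in sparse random graphs. *FOCS*, 1981.
9. A. Holroyd, J. Martin. Galton–Watson games. arXiv:1904.04150.
10. M. Michelen, W. Perkins. Analyticity for classical gasses via recursion, arXiv:2008.00972; and Potential-weighted connective constants and uniqueness of Gibbs measures, preprint, 2021.
11. A. Beskos, O. Papaspiliopoulos, G. Roberts. Retrospective exact simulation of diffusion sample paths with applications. *Bernoulli* 12, 2006.
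12. D. Weitz. Counting independent sets up to the tree threshold. *STOC*, 2006.
13. A. Sly. Computational transition at the uniqueness threshold. *FOCS*, 2010.
14. A. Göbel, M. Jenssen, M. Michelen, M. Pappik, W. Perkins, L. Schiller. Uniqueness, analyticity and mixing for Gibbs point processes via spectral gaps. arXiv:2606.28009.
15. A. Andoni, R. Krauthgamer, Y. Pogrow. On solving linear systems in sublinear time. *ITCS*, 2019.
16. L. N. Trefethen, M. Embree. *Spectra and Pseudospectra*. Princeton, 2005.
17. E. Grenier. On the nonlinear instability of Euler and Prandtl equations. *Comm. Pure Appl. Math.* 53, 2000.
18. E. Novak. *Deterministic and Stochastic Error Bounds in Numerical Analysis*. Springer, 1988.
19. Y. Polyanskiy, A. T. Suresh, Y. Wu. Sample complexity of population recovery. *COLT*, 2017.
20. G. Gripenberg, S.-O. Londen, O. Staffans. *Volterra Integral and Functional Equations*. Cambridge, 1990.

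## Appendix A. Proof of Theorem 2.1

**Step 1: contraction.** For bounded $y\ge0$, the number $\sqrt{\mathcal T(y^2)(t,x)}$ is the $L^2(\mathbb P^K_{t,x})$ norm of $\sqrt{\Lambda\,ab}\,\exp(-\tfrac12U_{y^2})$. The map $y\mapsto U_{y^2}^{1/2}$ is $1$-Lipschitz for the sup norm, and $s\mapsto e^{-s^2/2}$ is $e^{-1/2}$-Lipschitz. Therefore
$$\|\sqrt{\mathcal TV}-\sqrt{\mathcal TV'}\|_\infty\le\rho\,\|\sqrt V-\sqrt{V'}\|_\infty,\qquad \rho:=\sqrt{\Lambda/e}<1 .$$
So (3) has a unique solution $V$, and $\|\mathcal T^nV'-V\|_\infty\le2\Lambda\rho^n$ whenever $0\le V'\le\Lambda$.

**Step 2: labels.** On the full tree, define the stage-$n$ labels by giving "?" to generation $n$ and applying line 3 of Algorithm 1. By induction, a label $0$ or $1$ persists at all later stages.

Let $V_n^-/\Lambda$ be the probability that the root has the label $1$ at stage $n$. Let $V_n^+/\Lambda$ be the probability that its label is not $0$. Then $V_0^-=0$ and $V_0^+=\Lambda$, and Poisson thinning gives $V_{n+1}^\pm=\mathcal TV_n^\mp$. Hence $\|V_n^\pm-V\|_\infty\le2\Lambda\rho^n$. The root is thus eventually decided, almost surely, and its final label has mean $V/\Lambda$.

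**Step 3: cost.** Call a vertex of generation $n$ *live* if all its ancestors have the label "?" at stage $n$. Subtrees below decided vertices have no further effect on the labels above them. So round $n+1$ of the algorithm expands exactly the live vertices of generation $n$, and computes the stage-$(n+1)$ label of the root.

Let $N_n(t,x)$ be the mean number of live vertices of generation $n$, so that $N_0=1$. A vertex of generation $n+1$ is live exactly when three things hold: it is live in the subtree of a child of the root, the root is open, and no other child has the label $1$. The Mecke formula gives
$$N_{n+1}=\Lambda\,\mathbb E^K\big[ab\,e^{-U_{V_n^-}}U_{N_n}\big]\le e^{2\Lambda\rho^n}\Lambda\,\mathbb E^K\big[ab\,e^{-U_V}U_{N_n}\big].$$
Since $se^{-s}\le1/e$ and $V\le\Lambda$,
$$\Lambda\,\mathbb E^K\big[ab\,e^{-U_V}U_{1+V}\big]\le V+\frac\Lambda e\le\vartheta(1+V),\qquad\vartheta:=\frac{\Lambda+\Lambda/e}{\Lambda+1}<1 .$$
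By induction $N_n\le e^{2\Lambda/(1-\rho)}\vartheta^n(1+V)$. Thus $\sum_nN_n$ is bounded in terms of $\Lambda$ alone.

**Step 4: the potential and the bridge.** Draw $X\sim\mathbb P_{t,x}$ at time $1$ and at the points $s$ of a rate-$\Lambda$ Poisson process on $[t,1]$. Run Algorithm 1 independently at each $(s,X_s)$. If all runs return $0$, accept with probability $a(X_1)$. Otherwise reject.

Given the whole path, the acceptance probability is $a(X_1)\exp(-\int_t^1V(s,X_s)ds)$. By (2), the indicator of acceptance has mean $\varphi(t,x)$. For $t=0$, the first accepted path in independent trials has law $\mathbb Q_x$, and it can be revealed at any further times. Wald's identity and the bound $\varphi(0,x)\ge e^{-\Lambda}\inf a$ give the stated cost. ∎

## Appendix B. Proofs of the lemmas

**Proof of Lemma 2.1.** (i) As $\tau\to\infty$, $\mathcal D(w/\tau)\to1+ge^{-w}$ locally uniformly in $w$. The limit vanishes at $\log g+i\pi$, so Hurwitz's theorem applies.

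(ii) Put $z=u\tan(u/2)$ and $\zeta=-u/\sin u$. Then $\Omega^2=-u^2$ and $z+\zeta=-u\cot u$, so the bracket in (4) vanishes. The function $1/z$ has a simple zero at $u=\pi$. Hence $u$ is a bounded analytic function of $z$ for large $|z|$, and
$$\zeta=-\frac{z^2+u^2}{2z}\sim-\frac z2 .$$
Along $z=1+iy$, a continuous argument of $\zeta e^{\tau z}$ therefore tends to $+\infty$ with $y$. So $\zeta e^{\tau z}$ is a positive real number for some $y>0$. Take this number as $g$, and take any $\Lambda>ge^g$. ∎

**Proof of Lemma 4.1.** The measure $\mathbb W=\int\mathbb P_{t,x}\,dx$ does not depend on $t$. With $p_\tau$ the density of $K$,
$$\mathcal TV(t,x)=\Lambda\int p_\tau(x-X_t)\,ab\,e^{-U_V}\,d\mathbb W.\tag{8}$$
The map $(t,x)\mapsto p_\tau(x-X_t)$ is uniformly continuous into $L^1(\mathbb W)$. So the functions $\mathcal TV$ are equicontinuous, uniformly in $a,b$ and $V\ge0$. The Schauder–Tychonoff theorem, for locally uniform convergence, gives a solution.

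Put $\mathcal Bu=U_{P_{\tau/2}u}$. This is a contraction from $L^2$ to $L^2(\mathbb W)$, with $(\mathcal B^*Z)_t=P_{\tau/2}\mathbb E_{t,\cdot}[Z]$ and $\mathcal B^*\mathcal B=\mathcal M$. Every solution has the form $V=P_{\tau/2}u$, where
$$\Psi(u):=u-\Lambda\mathcal B^*\big(ab\,e^{-\mathcal Bu}\big)=0.\tag{9}$$
For solutions with data $(a,b)$ and $(a',b)$, subtraction gives
$$(1+\mathcal A)(u-u')=\Lambda\mathcal B^*\big((a-a')b\,e^{-\mathcal Bu'}\big),\qquad\mathcal A=\Lambda\mathcal B^*D\mathcal B,$$
where $D$ is multiplication by a function with values in $[0,1]$. The operator $\mathcal A$ is positive semidefinite, and its kernel lies between $0$ and that of $\Lambda\mathcal M$.

Let $w_\varepsilon=e^{-\varepsilon|x|}$, and let $W$ be a Brownian motion. The Schur test gives
$$\|w_\varepsilon\mathcal Aw_\varepsilon^{-1}-\mathcal A\|_{2\to2}\le\Lambda\,\mathbb E\big[e^{\varepsilon|W_{\tau+1}|}-1\big]\longrightarrow0\qquad(\varepsilon\to0).$$
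Since $w_\varepsilon(u-u')\in L^2$, we obtain $(1-o(1))\|w_\varepsilon(u-u')\|_2\le\Lambda\|a-a'\|_2$. Letting $\varepsilon\to0$ proves uniqueness and the first bound in (ii). The second follows from (8) by Cauchy–Schwarz.

For (iii), equicontinuity gives locally uniform subsequential limits of $V_n$. Weak-$*$ convergence of $a_n$ suffices to pass to the limit in (8), because the $\mathbb W$-law of $X_1$ is Lebesgue measure. By uniqueness, every such limit equals $V$. The claim follows, since $X_1$ also has a density under $\mathbb P_{0,x}$. ∎

**Proof of Lemma 4.2.** By (6),
$$\mathcal D=1+\sum_{n\ge1}\zeta^n\int_{1>t_1>\dots>t_n>0}\ \prod_{i<n}\big(1-e^{-2z(t_i-t_{i+1})}\big)\,dt .$$
Expand the products. The terms in which every factor is $1$ sum to $e^\zeta$, and the other terms are absolutely continuous measures. So $e^{-\zeta}\mathcal D-1$ is the transform of a function $h\in L^1(0,\infty)$.

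We use the Paley–Wiener theorem [20, Ch. 2, Theorem 4.1]. It states that if $h_1\in L^1(0,\infty)$ and $1+\hat h_1$ has no zero in $\operatorname{Re}z\ge0$, then $1/(1+\hat h_1)-1$ is the transform of an $L^1$ function. Applied to $h_1=e^{-\gamma s}h$, it shows that $1/\mathcal D$ is a measure whose total variation integrates $e^{-\gamma s}$. The same is then true, uniformly in $t,t'$, of
$$\mathcal G(t,t')=\zeta\,e^{-z|t-t'|}\,\eta_{t\wedge t'}\,\eta_{1-(t\vee t')}\big/\mathcal D .$$

Let $z>\gamma$ be real, and impose the boundary conditions $y'(0)=zy(0)$ and $y'(1)=-zy(1)$. The kernels $\zeta e^{-z|t-t'|}$ and $\mathcal G$ are $2z\zeta$ times the Green functions of $z^2-\partial_t^2$ and $\Omega^2-\partial_t^2$ respectively. For the second operator, use the solution $e^{zt}\eta_t$ and its reflection, whose Wronskian is $2ze^z\mathcal D$. The resolvent identity gives
$$\mathcal G+g\mathcal G\mathcal M=g\mathcal M .$$
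By uniqueness of Laplace transforms, this is an identity between measure-valued kernels.

Let $\mathcal G_S$ be the restriction of the measures $\mathcal G(t,t')$ to $[0,S]$, and put $\mathcal R=\mathcal G_S+g\mathcal G_S\mathcal M-g\mathcal M$. The measures $\mathcal R(t,t')$ vanish on $[0,S]$ and have total variation at most $Ce^{\gamma S}$. Moreover
$$u=f-\mathcal G_S(P)f+\mathcal R(P)u .$$
The lemma follows from $\|P_s\|_{2\to\infty}=(4\pi s)^{-d/4}$. ∎

## Appendix C. Proof of Theorem 2.2

**Setting.** Constants $C,c>0$ are independent of $d$, and $o(1)$ refers to $d\to\infty$. Put $\beta=\frac34\beta_*$ and $\gamma=\frac32\beta>\beta_*$. Choose a zero $z_1$ of $\mathcal D$ with $\iota:=\operatorname{Re}z_1-\frac54\beta>0$. Fix $\delta>0$ with $\beta\delta\le1/100$ and $\delta<\iota/(8|z_1|^2)$. Set
$$R=\delta d,\qquad S=2R,\qquad r=|x|^2/d,\qquad w=e^{-\beta r}+e^{-3\beta R}.$$
For $0\le p\le2\beta$, $s\le S+\tau+1$ and large $d$, we have $1+2ps/d\le10/9$. Hence
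$$P_se^{-pr}=(1+2ps/d)^{-d/2}\exp\Big(\frac{-pr}{1+2ps/d}\Big)\le e^{-0.9\,p(r+s)}.\tag{10}$$
Since $\gamma S=3\beta R$, it follows that
$$e^{\gamma s}P_sw^2\le Cw\qquad(0\le s\le S+\tau+1).\tag{11}$$

**Step 1: an approximate eigenfunction.** Let $\Phi$ be the entire solution of $\frac{2r}d\Phi''+\Phi'+z_1\Phi=0$ with $\Phi(0)=1$. The function $\psi=z_1+\Phi'/\Phi$ satisfies
$$\psi(0)=0,\qquad\psi'=-\frac d{2r}\psi-(\psi-z_1)^2 .$$
At any $r\le R$ with $|\psi|=\iota$, we would have $|\psi|'\le-\iota/(2\delta)+4|z_1|^2<0$. So $|\psi|<\iota$ and $\Phi\ne0$ on $[0,R]$. On this interval, therefore, $|\Phi|+|\Phi'|\le Ce^{-5\beta r/4}$.

Let $\chi$ be a smooth cutoff equal to $1$ on $(-\infty,-1]$ and to $0$ on $[0,\infty)$. Put $\tilde q=\chi(r-R)\Phi(r)$. Then $\|(\frac12\Delta+z_1)\tilde q\|_\infty\le Ce^{-5\beta R/4}$, and Duhamel's formula gives
$$\sup_{s\ge0}\|P_s\tilde q-e^{-z_1s}\tilde q\|_\infty\le Ce^{-5\beta R/4}.$$
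Since $\mathcal D(z_1)=0$, the function $q=\operatorname{Re}(e^{2z_1}\tilde q)$ satisfies
$$\|\mathcal D(P)q\|_\infty\le Ce^{-5\beta R/4},\qquad P_2q(0)=1+o(1),\qquad\|q\|_2\le C(2\pi eR)^{d/4}.\tag{12}$$
The last bound comes from the volume of the ball $\{r\le R\}$.

**Step 2: a small input with a large linear response.** Put $\alpha_0=P_1\mathcal D(P)q$ and $v_{0,t}=P_1\mathcal V_t(P)q$. By (7),
$$v_0+g\mathcal Mv_0=gP_{\tau+1-t}\alpha_0,\qquad P_1\alpha_0-\int_0^1P_tv_{0,t}\,dt=P_2q.\tag{13}$$
Apply (10) with $p=5\beta/4$ to the part of each measure in $[0,S]$, and use exponential moments for the rest. This gives
$$|\alpha_0|+|v_0|\le C\big(e^{-9\beta r/8}+e^{-4\beta R}\big)\le Cw^{9/8}.$$
Interpolating with (12), with weights $8/9$ and $1/9$, gives $|\alpha_0|\le Ce^{-\beta R/8}w$.

**Step 3: hiding the input.** Fix a smooth $1$-periodic function $h:\mathbb R\to[0,3]$ with mean $1$, supported in $(0,\frac12)+\mathbb Z$. Let $n=\lfloor\beta R/(16\log3)\rfloor\le d$, and define
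$$h_j(x)=\prod_{i\le n}h(d\,x_i+j_i/2),\qquad j\in\{0,1\}^n .$$
These functions have disjoint supports and are bounded by $e^{\beta R/16}$.

For $\varepsilon\in[0,1]$, take $a=a_0(1+\alpha)$ with $\alpha=\varepsilon h_j\alpha_0$. Derivatives of a fixed order cost only a power of $d$, because $P_1$ is smoothing. So (12) gives $\|\alpha\|_{C^\ell}\le C_\ell e^{-\beta R}$. This proves (i) and the bounds on the range of $a$. Also $|\alpha|\le\varepsilon w$ for large $d$.

Conditioning a Brownian motion on its value at time $s+1$ gives, for bounded $f$,
$$P_s(h_jP_1f)(x)=\mathbb E\Big[f(x+W_{s+1})\,(P_{s/(s+1)}h_j)\big(x+\tfrac s{s+1}W_{s+1}\big)\Big].$$
The Fourier coefficients of $h$ have modulus at most $1$, so
$$\|P_uh_j-1\|_\infty\le\Big(\sum_{k\in\mathbb Z}e^{-2\pi^2k^2d^2u}\Big)^n-1 .$$
Consequently
$$\|P_s(\alpha-\varepsilon\alpha_0)\|_\infty\le\varepsilon e^{-cd^2}\qquad(s\ge\min(\tau,1)).\tag{14}$$

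**Step 4: the nonlinear response.** Let $V=g+v$ be the solution for this $a$, and put $\mathcal N(\varepsilon)=\sup|v|/w$. Since $w$ is bounded below, Lemma 4.1(ii) shows that $\mathcal N$ is continuous, with $\mathcal N(0)=0$.

Apply Lemma 4.2 to $u=v-\varepsilon v_0$. By (5) and (13), its source is $f=gP_{\tau+1-t}(\alpha-\varepsilon\alpha_0)+\mathcal E$. By (5), (11) and (14), the first term of the lemma is at most $\big(C\varepsilon^2+C\mathcal N^2+o(1)\varepsilon\big)w$.

Lemma 4.1(ii) and (12) give $\|u\|_2\le C\varepsilon e^{\beta R/16}(2\pi eR)^{d/4}$. So the second term is at most
$$C\varepsilon\,e^{(3+1/16)\beta R}(e/4)^{d/4}=o(1)\,\varepsilon\,e^{-3\beta R},$$
because $(6+\frac1{16})/100<\frac14\log(4/e)$. Uniformly in $\varepsilon$ and $j$, we have shown that
$$\sup|v-\varepsilon v_0|/w\le C(\varepsilon^2+\mathcal N^2)+o(1)\varepsilon.\tag{15}$$

As $|v_0|\le Cw$, this implies $\mathcal N\le C_1\varepsilon+C_1\mathcal N^2$. By continuity, $\mathcal N\le2C_1\varepsilon$ for $\varepsilon<1/(4C_1^2)$. Expanding (2) and using (12)–(15), we find
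$$\frac{\varphi(0,0)}{a_0e^{-g}}-1=P_1\alpha(0)-\int_0^1P_tv_t(0)\,dt+O(\varepsilon^2)=\varepsilon(1+o(1))+O(\varepsilon^2).$$
Fix a small $\varepsilon>0$, independent of $d$, such that this is at least $\varepsilon/2$ for all large $d$. Put $\varepsilon_0=a_0e^{-g}\varepsilon/5$.

**Step 5: counting queries.** The family consists of $a_0$ and the $2^n$ potentials just constructed. Run the algorithm with the same random seed on $a_0$ and on the $j$th potential. With probability at least $1/3$ both answers are correct, and then they differ. They can differ only if the run on $a_0$ queries the support of $h_j$. The supports are disjoint, so that run makes at least $2^n/3$ queries in expectation. This is at least $e^{c_0d}$ for a small $c_0>0$. ∎

## Appendix D. Proof of Theorem 2.3

**Setting.** Constants are independent of $\varepsilon,d,L$, and the Lebesgue measure on $\mathbb T$ is normalized. Periodic data have periodic solutions, by uniqueness.

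Choose a small $k>0$ such that $y_0=z_0-k^2/2$ has positive real part and
$$\theta':=\frac1\omega-1>\theta,\quad\text{where }\omega:=\frac2\pi\arg y_0,\qquad\text{and}\qquad\int_0^1\sinh(k^2t)\,\eta_t(z_0)\,dt\ne0 .$$
The last condition holds for all small $k>0$. Otherwise analyticity would make every odd moment of $\eta_\cdot(z_0)$ vanish, which is impossible for a nonzero continuous function on $[0,1]$.

We take $L\in\frac{2\pi}k\mathbb N$ and treat the two parts together.

- In case (i), put $Y=1$ and $I(a,x)=\varphi(0,x)/(a_0e^{-g})-1$.
- In case (ii), put $Y=\sin\big(k(X_1^1-X_0^1)\big)$, where the superscript denotes the first coordinate, and $I(a,x)=\mathbb E_{\mathbb Q_x}[Y]$.

We prove the following claim, for suitable $d$ and $L$.

> Estimating $I(a,x)$ at a uniform $x\in\mathbb T$ with mean absolute error at most $\varepsilon$ for all $a$ requires, for some $a$, at least $c\,\varepsilon^{-2-\theta'}$ queries in expectation.

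The density of $\mu_0$ is bounded above and below by constants, and $\theta'>\theta$. So the claim, applied with a constant multiple of $\varepsilon$, gives (i). For (ii), run the sampler $\lceil\varepsilon^{-2}\rceil$ times from the same $X_0$ and average $Y$. This estimates $I$ with mean error at most $3\varepsilon$, so (ii) follows as well.

**Step 1: linear response.** For smooth periodic $\xi$, define
$$v^\xi=(1+g\mathcal M)^{-1}(gP_{\tau+1-t}\xi),\qquad\mathsf L\xi(x)=\mathbb E_{0,x}\big[Y\,(\xi(X_1)-U_{v^\xi})\big].$$
Since $\mathcal M$ is positive semidefinite, $\|v^\xi\|_2\le g\|\xi\|_2$.

Let $\xi=e^{ip\cdot x}$ and $z=|p|^2/2$. Then (7) gives $v^\xi_t=(\mathcal V_t/\mathcal D)\,\xi$. Also
$$\mathbb E\big[\sin(kW_1^1)e^{ip\cdot W_t}\big]=i\,e^{-k^2/2-zt}\sinh(kp_1t).$$
So in the two cases $\mathsf L$ is the Fourier multiplier
$$\frac{e^{-z}}{\mathcal D}\qquad\text{or}\qquad\frac{i\,e^{-k^2/2-z}}{\mathcal D}\Big(\mathcal D\sinh(kp_1)-\zeta\int_0^1\sinh(kp_1t)\eta_t\,dt\Big).$$
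Both are bounded continuous functions of $(p_1,z)$ on $\{p_1^2\le2z\}$.

For $y>0$, let $G_y$ be the periodization of $e^{-y|x|^2/d}$. Put $e_y=G_y\cos kx_1$ in case (i) and $e_y=G_y\sin kx_1$ in case (ii). As $L\to\infty$, the spectral measure of $G_y$ tends weakly to $\mathcal N(0,\frac{2y}dI_d)$. Under this law, $(p_1,|p|^2/2)\to(0,y)$ in probability as $d\to\infty$. Hence
$$\lim_{d\to\infty}\lim_{L\to\infty}\mathsf Le_y(0)=J(y):=(Q/\mathcal D)(y+k^2/2),\tag{16}$$
where, respectively,
$$Q=e^{-z}\qquad\text{or}\qquad Q=e^{-k^2/2-z}\Big(\mathcal D\sinh k^2-\zeta\int_0^1\sinh(k^2t)\eta_t\,dt\Big).$$
The entire functions $Q$ and $\mathcal D$ are bounded on $\operatorname{Re}z\ge0$, and $Q(z_0)\ne0$.

**Step 2: a faint signal.** We show that for each small $\sigma>0$ there are finitely many nonzero reals $\lambda_y$, indexed by points $y>0$, with
$$\sum\lambda_yJ(y)=1,\qquad\sum|\lambda_y|<1/\sigma,\qquad\sup_{r\ge0}\Big|\sum\lambda_ye^{-yr}\Big|<C\sigma^{\theta'}.\tag{17}$$
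Let $M\ge1$, and suppose that all finite families satisfy
$$\Big|\sum\lambda_yJ(y)\Big|\le\sigma\sum|\lambda_y|+M\sup_{r\ge0}\Big|\sum\lambda_ye^{-yr}\Big|.\tag{18}$$
The Hahn–Banach theorem in $\ell^1\oplus C_0([0,\infty))$ then gives $J=J_1+J_2$ on $(0,\infty)$. Here $|J_2|\le\sigma$, and $J_1$ is the Laplace transform of a measure of total variation at most $M$.

Consider $\Theta(y)=Q(y+k^2/2)-\mathcal D(y+k^2/2)J_1(y)$. It is analytic in the first quadrant and continuous on its closure. It is bounded by $CM$ there, and by $C\sigma$ on the positive real axis. The three-lines theorem for $\Theta(e^u)$ gives
$$|Q(z_0)|=|\Theta(y_0)|\le C\sigma^{1-\omega}M^\omega .$$
This is false for $M=c\,\sigma^{-\theta'}$ with $c$ small. So some family violates (18) for this $M$, and after normalization it satisfies (17).

Take $\sigma=M_1\sqrt\varepsilon$, where the constant $M_1$ is fixed in Step 5. By (16) and (17), for all large $d$ and then large $L$, the function $\alpha_*=\sum\lambda_ye_y$ satisfies
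$$\mathsf L\alpha_*(0)\ge\tfrac12,\qquad\|\alpha_*\|_\infty\le C\sigma^{\theta'},\tag{19}$$
and $G_y(0)\le2$ for each $y$ in the family.

**Step 3: a Gaussian background.** Let $\xi_y,\xi'_y$ be independent centered stationary Gaussian fields on $\mathbb T$ with covariance $G_y$. Put
$$\xi=\sum_ys_y\big(\xi_y\cos kx_1+\xi_y'\sin kx_1\big),\qquad s_y^2=\varepsilon|\lambda_y|\Big/\sum_{y'}|\lambda_{y'}| .$$
This field is smooth and stationary, with variance at most $2\varepsilon$. The squared Cameron–Martin norm of $\alpha_*$, and of each of its translates, is at most
$$\sum_y\lambda_y^2G_y(0)/s_y^2\le2/(M_1\varepsilon)^2.\tag{20}$$

Let $\rho=\min(\frac12,a_0^{-1}-1)$, and let $[\xi]$ be $\xi$ clipped to $[-\rho/2,\rho/2]$. Let $g+v$ be the solution for $\bar a=a_0(1+[\xi])$. We show that, for uniform $x$,
$$\mathbb E\,|I(\bar a,x)-\mathsf L\xi(x)|\le C\varepsilon,\tag{21}$$
with $C$ independent of $M_1$.

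On bounded periodic functions, the map $\Psi$ of (9) satisfies $\langle\Psi u-\Psi u',u-u'\rangle\ge\|u-u'\|_2^2$, because $s\mapsto e^{-s}$ is decreasing. Put $u^\xi=(1+g\mathcal M)^{-1}g\mathcal B^*\xi(X_1)$, so that $P_{\tau/2}u^\xi=v^\xi$. With $U=U_{v^\xi}$,
$$\Psi(g+u^\xi)=-g\,\mathcal B^*\Big[(1+[\xi](X_1))e^{-U}-1-\xi(X_1)+U\Big].$$
The bracket is bounded in modulus by $C(\xi(X_1)^2+U^2)e^{|U|}$. For each fixed path, $\xi(X_1)$ and $U$ are centered Gaussian variables with variance at most $C\varepsilon$. For $U$, this follows from Jensen's inequality, stationarity and $\|v^\xi\|_2\le g\|\xi\|_2$.

The monotonicity of $\Psi$ now gives $\mathbb E\|v-v^\xi\|_2^2\le C\varepsilon^2$, and hence $\mathbb E\|v\|_2^2\le C\varepsilon$. Let $Z=(1+[\xi](X_1))e^{-U_v}$, which is bounded above and below by positive constants. Averaging over $\xi$, $x$ and the path, we get
$$\mathbb E\,|Z-1-\xi(X_1)+U|\le C\varepsilon,\qquad\mathbb E\,(Z-1)^2\le C\varepsilon .$$
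In case (i), $I=\mathbb E_{0,x}[Z-1]$. In case (ii), $I=\mathbb E_{0,x}[Y(Z-1)]/\mathbb E_{0,x}[Z]$, because $\mathbb E_{0,x}Y=0$. In both cases (21) follows.

**Step 4: noise.** Partition $\mathbb T$ into small cubes. Given $\xi$, let $a$ equal $a_0(1\pm\rho)$ on each cube, independently, with mean equal to the value of $\bar a$ at the center of the cube. As the mesh tends to $0$, $a\to\bar a$ weak-$*$ in probability. By Lemma 4.1(iii) and bounded convergence, we can fix a mesh for which (21) holds with $a$ in place of $\bar a$ and $C+1$ in place of $C$.

**Step 5: two indistinguishable hypotheses.** Suppose an algorithm has mean error at most $\varepsilon$ and mean cost at most $N$ on every input. Give it the random input $a$. By Markov's inequality, there is a point $x$ at which its mean cost is at most $3N$ and its output $\hat I$ satisfies $\mathbb E|\hat I-\mathsf L\xi(x)|\le C_1\varepsilon$. The constant $C_1$ does not depend on $M_1$.

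Stop the algorithm if it tries to exceed $30N$ queries. The stopped algorithm still satisfies
$$\mathbb P\big(|\hat I-\mathsf L\xi(x)|\le10C_1\varepsilon\big)\ge0.8 .$$
Put $M_0=50C_1$, $M_1=10M_0$ and $\xi^+=\xi+M_0\varepsilon\,\alpha_*(\cdot-x)$. By (20), the Cameron–Martin formula and Pinsker's inequality, the laws of $\xi$ and $\xi^+$ are within $0.1$ in total variation. So when the input is generated from $\xi^+$, the output is within $10C_1\varepsilon$ of $\mathsf L\xi^+(x)$ with probability at least $0.7$.

By (19), $\mathsf L\xi^+(x)-\mathsf L\xi(x)\ge25C_1\varepsilon$. Under any coupling of the two runs given $\xi$, the outputs therefore differ with probability at least $1/2$.

Now condition on $\xi$. A query in a cube already visited reveals nothing new. A query in a new cube reveals a Bernoulli variable whose parameters in the two runs lie in $[\frac14,\frac34]$. By (19), these parameters differ by at most $C\varepsilon^{1+\theta'/2}$. By the chain rule, the relative entropy between the two transcripts is at most $CN\varepsilon^{2+\theta'}$. Pinsker's inequality then provides a coupling in which the outputs differ with probability at most $(CN\varepsilon^{2+\theta'})^{1/2}$. Hence $N\ge c\,\varepsilon^{-2-\theta'}$, which proves the claim. ∎
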